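# A Simpler Proof of the $O(nm+n^2\log U)$ Bound for the Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja and Orlin showed that a maximum flow can be found deterministically in $O(nm+n^2\log U)$ unit-cost steps in a simple network with $n$ nodes, $m$ arcs and integer capacities, where $U$ bounds the capacities of the arcs leaving the source. Their proof relies on a cap on node excesses, a smallest-label selection rule, and a data structure implementing that rule. We prove the same bound without these devices. Our algorithm pushes at most $\Delta$ units along an arc, where $\Delta$ is the scaling parameter, and continues from the node that received them. A short rounding argument shows that the excesses then stay small enough on their own.

&nbsp;

The preflow-push method, developed by Goldberg and Tarjan [1988] from the preflows of Karzanov [1974], computes a maximum flow by moving excess along one arc at a time. The hard part of its analysis is to count the pushes that do not saturate their arcs. Ahuja and Orlin [1989] introduced *excess scaling* to make all such pushes large, and obtained the bound $O(nm+n^2\log U)$. Table 1 lists their algorithm and some of its successors.

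| # | Due to | Running time | Control of excesses |
|---|---|---|---|
| 1 | Ahuja and Orlin [1989] | $O(nm+n^2\log U)$ | cap; node lists indexed by label |
| 2 | Ahuja, Orlin and Tarjan [1989] | $O(nm+n^2\sqrt{\log U})$ | cap; stack of waiting nodes |
| 3 | Orlin and Gong [2019], Section 4 | $O(nm+n^2\log U/\log\log U)$ | cap; node lists indexed by label |
| 4 | This paper | $O(nm+n^2\log U)$ | continue from the receiving node |

**Table 1.** Some excess scaling algorithms.

Better bounds are known by much longer arguments. Orlin [2013], together with King, Rao and Tarjan [1994], gives $O(nm)$ time. Wice [2026] gives near-linear expected time for polynomially bounded capacities. For the bound considered here, the simplest earlier proof we know is the original one, which also appears in the textbook of Ahuja, Magnanti and Orlin [1993].

That proof needs a node to have little excess when it is relabeled, so the algorithm caps every excess. The cap could force tiny pushes into a nearly full node, so the algorithm always selects a node of smallest label among those with large excess. Finding this node requires one list per label and a pointer into the lists, and the pointer needs its own amortized analysis. Ahuja, Orlin and Tarjan instead keep the sender waiting on a stack while the receiver makes room.

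We show that the cap is unnecessary, and remove with it everything that supports it. In our algorithm a push ignores the excess of the receiver, and no node waits for another. The one new step is Lemma 4: if the algorithm follows the flow it has just pushed, a node of degree $a$ never holds more than $(a+3)\Delta$ units. This is enough, because relabeling that node already costs $a$ steps of arc scanning. The rest of the analysis shows that $O(m+n\log U)$ work is done at each of $2n$ label values.

The facts in Section 2 and the method of scanning arcs are due to Goldberg and Tarjan. The scaling phases are due to Ahuja and Orlin, and our Lemma 5 is their potential function argument taken one label at a time. As we recall, pushes of size $\min\{\Delta,r_{ij}\}$ were used, with the smallest-label rule, by Cheriyan, Hagerup and Mehlhorn [1996]. Henzinger, Rao and Wang [2017] bound excesses by a multiple of the degree, but enforce this by a cap and the smallest-label rule. Moving excess along paths is also a familiar practical device; see Goldberg [2008]. We have not found Lemma 4, or this analysis of an uncapped algorithm, in earlier work.

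## 1. Notation

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs, source $s$, sink $t$, and finite nonnegative integer capacities $u_{ij}$. As in Ahuja and Orlin [1989], there are no parallel arcs, and the reverse of each arc is present, with capacity zero if need be. We discard loops and isolated nodes, so that $n\le m$. The set of arcs leaving node $i$ is $A(i)$. Nodes other than $s$ and $t$ are *inner* nodes.

Let $U\ge1$ bound the capacities in $A(s)$; the other capacities may be arbitrarily large. Logarithms have base 2, and an arithmetic operation takes one step.

Given arc values $0\le x_{ij}\le u_{ij}$, the *excess* $e_i$ is the inflow of node $i$ minus its outflow. We call $x$ a *preflow* if $e_i\ge0$ for all $i\ne s$. It is a *flow*, of value $e_t=-e_s$, if in addition every inner node has excess zero.

The *residual capacity* of an arc is $r_{ij}=u_{ij}-x_{ij}+x_{ji}$, and the arc is *residual* if $r_{ij}>0$. Since $r_{ij}-u_{ij}$ is the net flow from $j$ to $i$, every set $S\subseteq N$ satisfies

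$$\sum_{i\in S}e_i=\sum_{(i,j)\in A:\ i\in S,\ j\notin S}(r_{ij}-u_{ij}).\tag{1}$$

The algorithm stores residual capacities and excesses, and recovers arc values at the end as $x_{ij}=\max\{0,u_{ij}-r_{ij}\}$.

Each node also has an integer *label* $d(i)$. An arc $(i,j)$ is *admissible* if it is residual and $d(j)<d(i)$.

## 2. Preflow-Push Algorithms

This section proves the standard facts that we need. A preflow-push algorithm starts from the zero flow, performs the first operation below, and then performs the other two in any order. All three maintain a preflow.

**PRE-PROCESS.** Fill every arc of $A(s)$ to capacity. Set $d(s)=n$ and all other labels to 0.

**PUSH.** For an inner node $i$, an admissible arc $(i,j)$, and an amount $0<\delta\le\min\{e_i,r_{ij}\}$, subtract $\delta$ from $r_{ij}$ and $e_i$, and add it to $r_{ji}$ and $e_j$.

**RELABEL.** For an inner node $i$ with $e_i>0$ and no admissible arc in $A(i)$, add 1 to $d(i)$.

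**Lemma 1.** *The following conditions hold after pre-processing and at all later times.*

**C1.** *Every residual arc $(i,j)$ has $d(i)\le d(j)+1$.*

**C2.** *An inadmissible arc $(i,j)$ stays inadmissible until $i$ is relabeled.*

**Proof.** Initially every residual arc leaves a node of label 0, so C1 holds. A push can create only a residual arc leading to a higher label. Just before $i$ is relabeled, its residual arcs $(i,j)$ all have $d(i)\le d(j)$. Thus both operations preserve C1.

For C2, suppose $d(i)$ stays fixed. Once $d(j)\ge d(i)$, this remains true. While $d(j)<d(i)$, node $j$ cannot push to $i$, so a zero $r_{ij}$ remains zero. ■

**Lemma 2.** *All labels are less than $2n$.*

**Proof.** Suppose $i$ has just been relabeled, and let $S$ be the set of nodes reachable from $i$ by residual arcs. No residual arc leaves $S$, so its total excess is at most zero by (1). Since $e_i>0$, some node of $S$ has negative excess, and that node must be $s$. Applying C1 along a simple residual path from $i$ to $s$ gives $d(i)\le n+(n-1)$. ■

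**Lemma 3.** *If every inner node has excess zero, the flow is maximum.*

**Proof.** Let $S$ be the set of nodes reachable from $s$ by residual arcs. Since $d(s)-d(t)=n$, condition C1 gives $t\notin S$. By (1), the value of any flow is the sum of $u_{ij}-r_{ij}$ over the arcs leaving $S$. The present flow has $r_{ij}=0$ on all these arcs, so no flow has a larger value. ■

## 3. The Scaling Algorithm

The algorithm has $K=\lfloor\log U\rfloor+1$ *phases*, with parameters $\Delta=2^{K-1},\dots,2,1$. A node $i$ is *large* if it is inner and $e_i\ge\Delta$.

```
algorithm FOLLOW-THE-FLOW;
begin
    PRE-PROCESS;
    for Δ := 2^(K-1), ..., 2, 1 do
        while some node is large do begin
            let i be any large node;
            while i is large do
                if A(i) contains an admissible arc (i, j) then begin
                    push min{Δ, r_ij} units on (i, j);
                    i := j
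                end
                else d(i) := d(i) + 1
        end
end;
```

The innermost loop walks through the network until it reaches a node that is not large. Only large nodes push, so every push is legal. We call a push *full* if it carries $\Delta$ units, and *short* otherwise. A short push reduces $r_{ij}$ to zero.

Two properties can be read off the algorithm.

**C3.** *At the start of a phase, every inner node has $e_i<2\Delta$.*

**C4.** *If a push leaves the receiving node large, the next push is made from that node.*

Condition C3 holds in the first phase because $e_i\le U<2^K$. It holds in each later phase because the preceding phase ended with no large node. Condition C4 is the effect of the assignment `i := j`.

## 4. Complexity of the Algorithm

A node can accumulate excess by receiving full pushes and making short ones. If we round its residual capacities up to multiples of $\Delta$, however, a short outgoing push counts as much as a full one. The accumulation is therefore limited by the rounding error.

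**Lemma 4.** *Throughout each phase, every inner node $i$ has $e_i<(|A(i)|+3)\Delta$.*

**Proof.** By (1), $e_i=\sum_{(i,j)\in A(i)}(r_{ij}-u_{ij})$. Define

$$\hat e_i=\sum_{(i,j)\in A(i)}\bigl(\Delta\lceil r_{ij}/\Delta\rceil-u_{ij}\bigr),\qquad\text{so that}\qquad e_i\le\hat e_i\le e_i+|A(i)|\Delta .$$

A push out of $i$, full or short, lowers $\hat e_i$ by exactly $\Delta$. A push into $i$ raises it by at most $\Delta$. Nothing else changes it during the phase.

From any given moment, go back to the most recent moment of the phase at which $e_i<2\Delta$. There is one by C3, and at that moment $\hat e_i<(|A(i)|+2)\Delta$. Every push into $i$ since then has left $i$ large. By C4, these pushes outnumber the pushes out of $i$ in the same period by at most one. Hence $\hat e_i$ has risen by at most $\Delta$. ■

**Lemma 5.** *For each $k$, at most $2nK+m+3n$ full pushes are made from nodes of label $k$ during the entire algorithm.*

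**Proof.** Let $E\ge0$ be the sum of $e_i/\Delta$ over the inner nodes with $d(i)\ge k$. Pushes go from inner nodes to nodes of lower label. Therefore no push increases $E$, and a full push from label $k$ decreases it by 1.

By C3, each of the $K$ phases starts with $E<2n$. Within a phase, $E$ increases only when some node $i$ is relabeled from $k-1$ to $k$. This happens at most once per node in the entire algorithm, and by Lemma 4 it adds less than $|A(i)|+3$. The number of unit decreases is thus at most

$$2nK+\sum_{i\in N}(|A(i)|+3)=2nK+m+3n.\qquad ■$$

**Theorem 1.** *The algorithm makes $O(nm+n^2\log U)$ pushes and relabels.*

**Proof.** Consider the operations performed at nodes of a fixed label $k$. There is at most one relabel per node. There is at most one short push per arc, by C2, since a short push makes its arc inadmissible. Lemma 5 bounds the full pushes. The total is $O(m+nK)=O(m+n\log U)$, and by Lemma 2 there are at most $2n$ values of $k$. ■

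**Theorem 2.** *For a network as in Section 1, with integer capacities that are at most $U$ on the arcs leaving the source, the algorithm finds a maximum flow in $O(nm+n^2\log U)$ time.*

**Proof.** The algorithm terminates by Theorem 1. After the last phase, each inner excess is a nonnegative integer less than 1. The result is therefore a maximum flow by Lemma 3.

Keep the large nodes in one unordered doubly linked list. This takes $O(n)$ time at the start of a phase and $O(1)$ time per push or selection. Every selection is followed by a push or a relabel.

To find an admissible arc at $i$, scan $A(i)$ from the arc at which the previous scan stopped, returning to the beginning only after $i$ is relabeled. By C2, no admissible arc is missed. Each arc is passed at most once per label of its tail, so scanning takes $O(nm)$ time plus $O(1)$ per push or relabel. The bound now follows from Theorem 1. ■

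## 5. Refinements

We add two observations that are not needed for Theorem 2.

The first concerns the order of operations. Lemma 4 uses C4 only when an inner receiving node is left with at least $2\Delta$ units. Theorem 1 therefore holds for every rule of selecting large nodes that stays with the receiver in this case until it pushes. With our push sizes, the smallest-label rule is one such rule, because under it the case never arises.

The second concerns non-saturating pushes. Ahuja and Orlin bound these separately, by $O(n^2\log U)$ for $U\ge2$. For our algorithm we claim only the bound of Theorem 1, which is all that the running time requires. For their algorithm, the sharper count also follows from the proof of Lemma 5, as we now check.

Write $2\Delta$ for their scaling parameter. Their algorithm has $K'=\lceil\log U\rceil+1$ phases, each starting with all inner excesses at most $2\Delta$. It selects an inner node $i$ of smallest label subject to $e_i>\Delta$. It pushes $\min\{e_i,r_{ij},2\Delta-e_j\}$ units, reading $e_s$ and $e_t$ as zero. Its initial inner labels of 1 satisfy C1, and each of its relabels is a sequence of ours.

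Since $d(j)<d(i)$, the selection rule gives $e_j\le\Delta$. Thus a non-saturating push carries at least $\Delta$ units, and no inner excess ever exceeds $2\Delta$. The proof of Lemma 5, with 2 in place of $|A(i)|+3$, gives at most $2nK'+2n$ non-saturating pushes per label. There are therefore at most $4n^2(K'+1)$ in all.

## 6. Future Directions

We do not know whether our algorithm can actually make more than $O(n^2\log U)$ non-saturating pushes. It would also be interesting to know whether rounding can replace the cap and the stack in the $O(nm+n^2\sqrt{\log U})$ algorithm of Ahuja, Orlin and Tarjan. We have not tested the algorithm experimentally.
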